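# The Lifetime Communication of Distributed $Q$-Learning: Optimal Control Through Finitely Many Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies the networked control problem underlying $\mathcal{QD}$-learning: $N$ agents watch one controlled Markov chain, each sees only its own random costs, and all seek the policy that minimizes the average discounted cost. $\mathcal{QD}$-learning has to communicate forever. The paper asks how much must be said in total, over the infinite horizon, if every agent is to end with an optimal policy with probability one. When the optimal policy is unique, the answer is finite. For a random division of the costs among the agents, it equals $(N-1)\sum\log_2(1/\Delta_{i,u})$ bits to leading order as the gaps $\Delta_{i,u}$ of the suboptimal state-action pairs become small, on every connected network. When optimal actions are tied, every correct protocol sends infinitely many messages for almost every division of the costs. Finite communication is also achieved by a simple model-free recursion in which the agents never transmit a cost or a $Q$-factor. They only tell their neighbors which action they prefer and keep a tally of their disagreements.

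## I. Introduction

### A. Background and Motivation

Kar, Moura and Poor [1] introduced a model of collaborative reinforcement learning in which a remote controller drives a globally observed Markov chain and each agent of a network incurs a private cost. Their $\mathcal{QD}$-learning adds a consensus term to the $Q$-learning recursion [2], [3], and delivers the optimal value function and policy to every agent almost surely (a.s.). The consensus term can never be retired. The local innovations keep pulling each agent toward the optimum for its own costs, and if the links are switched off, however late, that is where the agent ends.

Is unending communication a feature of this algorithm or of the problem? For the value function it belongs to the problem (Remark III.2). A policy, however, is a finite object. The difficulty is that no finite noisy sample certifies it, so a scheme that stops listening at some confidence level may be wrong forever. We ask whether a network can be eventually right with probability one and yet send only finitely many bits, and if so, how many. The answer has three parts.

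1. If the optimal policy is unique, a model-free scheme that exchanges only *votes*, i.e., preferred actions, reaches permanent unanimity on it and falls silent (Theorem III.1).
2. If there is a tie, no correct protocol falls silent, apart from a null set of cost divisions. This holds even though any of the tied policies would be acceptable (Theorem III.2).
3. Without ties, the total number of bits needed lies between $B-O(1)$ and $B+O(1+\sqrt B)$, where $B$ is the function of the action gaps in (1) below (Theorems III.2 and III.3).

Subsequent work on distributed $Q$-learning measures communication up to a given horizon or accuracy. The finite-time analysis of the private-cost model in [4] exchanges $Q$-factors at every step. For agents with common costs and independent samples, [5] determines the communication needed for a linear speedup up to logarithmic factors, and [6] obtains that speedup on graphs with $O(\log^2(NT))$ rounds for $T$ samples. These budgets diverge as the error tends to zero. Event triggering is studied in [7], and the voting scheme of [8] collects real-valued variables centrally.

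Bounded expected communication is known for cooperative bandits with common reward laws [9], where one agent can learn on behalf of all. With private costs, no agent can do this. Distributed threshold monitoring [10], [11] is also close in spirit, since nodes stay quiet while local conditions hold. To our knowledge, none of the three statements above has been established before.

Several ingredients are borrowed. Eventual almost sure correctness is the criterion of [12], [13]. The tallies act as the prices of dual decomposition [14], updated by dual averaging [15]. The termination proof descends from the perceptron argument [16], and the running average of values resembles V-learning [17]. The converse combines the rectangle property of protocols [18] with the insight of Nisan and Segal [19] that verifying an efficient outcome reveals supporting prices. The matching protocol uses action elimination [20] and potential shaping [21].

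Section II gives the model, and Section III gives the voting scheme and the main results. Section IV collects intermediate results. Section V analyzes the voting scheme, Section VI proves the bounds on communication, and Section VII concludes.

### B. Notation

The Euclidean norm is $\|\cdot\|$ and the maximum norm is $\|\cdot\|_\infty$. The indicator of an event is $\mathbb I(\cdot)$, and $\mathbf 1_v$ is the coordinate vector of action $v$. Logarithms are to base 2, and $\log^+=\max(\log,0)$. A bar denotes the average over agents.

A *table* $c$ is an array indexed by state-action pairs. Its row at state $i$ is $c_i$, and $\|c\|_S$ is its largest absolute entry on a set $S$ of pairs. A policy $\pi$ is identified with the set of pairs $(i,\pi(i))$. For transition kernels, $\|P-P'\|$ is the largest $\ell_1$ distance between corresponding rows. The letter $C$ denotes deterministic constants that may change between lines. Conditional expectations are taken in the generalized sense.

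## II. System Model

There are $N\ge2$ agents, a set $\mathcal X$ of $M$ states, and a finite set $\mathcal U$ of at least two actions. Put $d=|\mathcal X\times\mathcal U|$. The transition kernel is $P=\{p^u_{i,j}\}$, the discount factor is $\gamma\in(0,1)$, and $\theta^n$ is the table of mean costs of agent $n$. The optimal $Q$-factors and the *gaps* are defined by
$$Q^*_{i,u}=\bar\theta_{i,u}+\gamma\sum_jp^u_{i,j}V^*_j,\qquad V^*_i=\min_uQ^*_{i,u},\qquad \Delta_{i,u}=Q^*_{i,u}-V^*_i .$$
A policy $\pi:\mathcal X\to\mathcal U$ is optimal if $\Delta$ vanishes on it. The problem is *tied* if several policies are optimal. Otherwise we write $\pi^*$ for the optimal policy, $\Delta_{\min}$ for the least positive gap, and
$$B=(N-1)\sum_{(i,u)\notin\pi^*}\log^+\frac1{\Delta_{i,u}}.\tag{1}$$

All agents see the state $x_t$ and the controller's action $u_t$. Only agent $n$ sees its cost $c_n(t)$. The following conditions are implied by those of [1].

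**(M.1)**: *The pair $(x_t,u_t)$ is adapted to a filtration $\{\mathcal F_t\}$, and $\mathbb P(x_{t+1}=j\mid\mathcal F_t)=p^{u_t}_{x_t,j}$. The cost $c_n(t)$ is $\mathcal F_{t+1}$-measurable. Given $\mathcal F_t$, it has mean $\theta^n_{x_t,u_t}$ and variance at most a constant $\sigma^2$.*

**(M.2)**: *The agents are the nodes of a connected undirected graph $G$ with link set $E$ and neighborhoods $\Omega_n$. The set $E_t\subseteq E$ of active links is $\mathcal F_{t+1}$-measurable, and $\mathbb P(e\in E_t\mid\mathcal F_t)=q_e$ for constants $q_e>0$.*

**(M.3)**: *Every state-action pair occurs infinitely often a.s.*

In a *protocol*, each time slot has two rounds in which agents may send finite binary strings over their active links. Agent $n$ also holds a policy $\pi^n_t$. Its messages and policies are measurable functions of its observations, the messages it has received, and shared or private random seeds.

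The *transcript* $\mathbf T$ lists all messages ever sent, with their times, senders and receivers. The protocol is *consistent* if a.s. every $\pi^n_t$ is optimal for all large $t$. It *falls silent* if $\mathbf T$ is finite. Silent agents may continue to learn locally and remain free to speak.

Since the time of a message can carry arbitrarily much information, a meaningful bit count must include timing. Let $\omega$ comprise the state-action trajectory, the link process and the shared seed. A *decoder* is a measurable map from $\omega$ and a binary string to a finite transcript. Given a decoder, $\operatorname{len}(\mathbf T)$ is the length of the shortest string that decodes to $\mathbf T$, or $\infty$ if there is none. If the times and lengths of the messages are determined by $\omega$ and earlier messages, their concatenation is such a string for the obvious decoder.

## III. Tally Learning: Distributed $Q$-Learning by Votes

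Agent $n$ keeps a table $Q^n$ and a vector $V^n\in\mathbb R^{\mathcal X}$. For each state $i$, it shares with each neighbor $l$ a tally $z^{nl}_i=-z^{ln}_i\in\mathbb Z^{\mathcal U}$ and a counter $m^{nl}_i=m^{ln}_i$. Everything starts at zero. The weights are
$$\alpha_k=\frac a{k^{\tau_1}},\qquad\beta(m)=\frac b{(m+1)^{\tau_2}}.$$

Suppose that $(x_t,u_t)=(i,u)$, and that this is the $s$-th visit to $i$ and the $k$-th to $(i,u)$. Agent $n$ votes for
$$v^n_t=\arg\min_{v\in\mathcal U}\Big\{Q^n_{i,v}(t)+\sum_{l\in\Omega_n}\beta\big(m^{nl}_i(t)\big)\,z^{nl}_{i,v}(t)\Big\},\tag{2}$$
breaking ties by a fixed order. On each active link with $v^n_t\ne v^l_t$,
$$z^{nl}_i(t+1)=z^{nl}_i(t)+\mathbf 1_{v^n_t}-\mathbf 1_{v^l_t},\qquad m^{nl}_i(t+1)=m^{nl}_i(t)+1.\tag{3}$$
The local updates are
$$Q^n_{i,u}(t+1)=(1-\alpha_k)Q^n_{i,u}(t)+\alpha_k\big(c_n(t)+\gamma V^n_{x_{t+1}}(t)\big),\tag{4}$$
$$V^n_i(t+1)=\Big(1-\frac1s\Big)V^n_i(t)+\frac1s\,Q^n_{i,v^n_t}(t).\tag{5}$$
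All other entries are unchanged. The policy $\pi^n_t(i)$ is the action for which agent $n$ has voted most often at $i$.

To implement (3), agent $n$ sends its vote over an active link unless the last exchange on that link at state $i$ ended with both agents voting for $v^n_t$. An agent that is called replies with its own vote. If two votes differ, at least one of the two agents calls, so no update is missed.

**(M.4)**: *The constants satisfy $0<a\le1$, $b>0$, $1/2<\tau_1\le1$ and $0<\tau_2<2\tau_1-1$.*

**Remark III.1.** The sum in (2) is a price. A disagreement raises the tally of an agent's own choice and lowers that of its neighbor's choice. The prices add to zero over the network, so a unanimous vote minimizes $\bar Q_i$. Unlike the consensus corrections in [1], prices are stored outside the $Q$-table, where the innovations cannot erode them. No tuning to the graph or the gaps is needed: $a=b=\tau_1=1$ and $\tau_2=1/2$ always work.

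### A. Main Results

**Theorem III.1.** *Under (M.1)–(M.4), tally learning is consistent and $\bar Q(t)\to Q^*$ a.s. If the problem is not tied, then a.s. $v^n_t=\pi^*(x_t)$ for all $n$ and all large $t$, and the scheme falls silent.*

To count bits we fix a scale.

**(M.5)**: *Each $\theta^n$ lies in $\Theta=[-1,1]^d$, and $\sigma\le1$.*

For the converse, the controller must not serve as a free channel between the agents.

**(M.6)**: *The costs are $c_n(t)=\theta^n_{x_t,u_t}+\zeta^n_t$. Let $\zeta^n$ comprise this noise sequence and the private seed of agent $n$. Then $\omega,\zeta^1,\dots,\zeta^N$ are independent, and their laws do not depend on $\theta=(\theta^1,\dots,\theta^N)$.*

**Theorem III.2.** *Assume (M.1)–(M.3), (M.5) and (M.6). Fix $P$ and a protocol, possibly depending on $P$, that is consistent for every $\theta\in\Theta^N$. Fix $\bar\theta\in[-\frac12,\frac12]^d$, and draw $\theta$ uniformly from the points of $\Theta^N$ with average $\bar\theta$, independently of $\omega$ and the $\zeta^n$.*

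*(i) If the problem is tied, then $\mathbf T$ is infinite a.s.*

*(ii) Otherwise, for every decoder and every $h\ge0$,*
$$\mathbb P\big(\operatorname{len}(\mathbf T)\le B-2Nd\log N-h\big)\le2^{1-h}.$$

**Theorem III.3.** *Assume (M.1)–(M.3) and (M.5), and let $\delta\in(0,1)$. There is a consistent protocol that uses a spanning tree of $G$ but no knowledge of $P$, $\theta$ or the $q_e$, with the following properties. On every untied problem it falls silent a.s. With probability at least $1-\delta$, the lengths of all its messages add up to at most*
$$B+C\big(1+\sqrt B\big),$$
*where $C$ depends only on $N$, $d$ and $\gamma$. On the same event, $\operatorname{len}(\mathbf T)$ obeys this bound for a fixed decoder, and the messages use only the first $\delta^{-1}\Delta_{\min}^{-2-o(1)}$ samples of each pair as $\Delta_{\min}\to0$.*

The leading term is thus independent of the graph and its link failures. The dynamics and the discount factor enter it only through the gaps.

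**Remark III.2.** Values cannot be learned with a finite transcript. Under (M.6), draw $\theta$ uniformly from $\Theta^N$ and condition on $\omega,\theta^1,\zeta^1$. Finite transcripts allow only countably many limits for an estimate held by agent 1. But $V^*_i$ has no atoms, because it increases strictly when a positive constant is added to all entries of $\theta^2$.

## IV. Intermediate Results

**Lemma IV.1** (Robbins–Siegmund [22]). *Let $X_s,a_s,b_s,D_s$ be finite, nonnegative and adapted to $\{\mathcal H_s\}$, with*
$$\mathbb E[X_{s+1}\mid\mathcal H_s]\le(1+a_s)X_s+b_s-D_s .$$
*Then, a.s. on $\{\sum_s(a_s+b_s)<\infty\}$, the sequence $X_s$ has a finite limit and $\sum_sD_s<\infty$.*

**Lemma IV.2.** *Let $X_{k+1}=(1-\alpha_k)X_k+\alpha_k(h_k+\nu_k)$, with $\alpha_k$ as in (M.4). Suppose that $\nu_k$ is $\mathcal H_{k+1}$-measurable, $\mathbb E[\nu_k\mid\mathcal H_k]=0$ and $\sup_k\mathbb E[\nu_k^2\mid\mathcal H_k]<\infty$ a.s. Then $\limsup|X_k|\le\limsup|h_k|$ a.s.*

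*Proof.* This is standard (cf. [3]). Let $Y_k$ solve the recursion with $h_k=0$ and $Y_1=0$. Then
$$\mathbb E[Y_{k+1}^2\mid\mathcal H_k]\le Y_k^2-\alpha_kY_k^2+\alpha_k^2\,\mathbb E[\nu_k^2\mid\mathcal H_k].$$
Lemma IV.1 and $\sum\alpha_k=\infty$ give $Y_k\to0$. The difference $X_k-Y_k$ is a convex combination of $X_1,h_1,\dots,h_{k-1}$ in which the weight of each fixed term tends to zero. ∎

The case $a=\tau_1=1$ is the strong law for martingale differences.

We next describe the tallies at a fixed state $i$. Let $t_s$ be the time of the $s$-th visit to $i$, and let $\mathcal H_s=\mathcal F_{t_s}$. An argument $s$ refers to time $t_s$, before the update. Orient each link as $e=(n,l)$, and set
$$z_e=z^{nl}_i,\quad m_e=m^{nl}_i,\quad\beta_e=\beta(m_e),\quad y_e=\beta_ez_e,\quad g_e=\mathbf 1_{v^n}-\mathbf 1_{v^l}.$$
With $\chi_e(s)=\mathbb I(e\in E_{t_s})$, we have
$$z_e(s+1)=z_e(s)+\chi_e(s)g_e(s),\qquad m_e(s)+1\le s,\qquad\beta_e(s)\ge bs^{-\tau_2}.\tag{6}$$

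A *flow* is a family $f=(f_e)_{e\in E}$ of vectors in $\mathbb R^{\mathcal U}$. Its divergence is $(\operatorname{div}f)^n=\sum_{e=(n,\cdot)}f_e-\sum_{e=(\cdot,n)}f_e$. Thus
$$\sum_n(\operatorname{div}f)^n=0,\qquad\sum_n\langle(\operatorname{div}f)^n,\mathbf 1_{v^n}\rangle=\sum_e\langle f_e,g_e\rangle .\tag{7}$$
Since $G$ is connected, every zero-sum family of $N$ vectors is the divergence of a flow, which we choose by a fixed linear map. The vote $v^n$ indexes a smallest entry of $Q^n_i+(\operatorname{div}y)^n$. Put $\eta=\min(\tau_2,1-\tau_2)>0$ and
$$W_s(f)=\sum_e\frac{\|y_e(s)+f_e\|^2}{2q_e\beta_e(s)},\qquad J_s=\sum_e\frac{\mathbb I(g_e(s)\ne0)}{(m_e(s)+1)^{\eta}}.$$

**Lemma IV.3.** *For every $\mathcal H_s$-measurable flow $f$,*
$$\mathbb E[W_{s+1}(f)\mid\mathcal H_s]\le W_s(f)+\sum_e\langle y_e(s)+f_e,g_e(s)\rangle+C(1+\|f\|^2)J_s.\tag{8}$$
*Moreover, $J_s\to0$ and $\sum_sJ_s/s<\infty$ a.s.*

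*Proof.* The term of link $e$ in $W_s(f)$ is $q_e^{-1}$ times
$$\frac{\beta_e}2\|z_e\|^2+\langle f_e,z_e\rangle+\frac{\|f_e\|^2}{2\beta_e}.$$
It changes only if $g_e\ne0$ and the link is active, and the latter has conditional probability $q_e$. In that case $\|g_e\|^2=2$ and $\beta_e$ decreases. The three summands therefore increase by at most
$$\langle y_e,g_e\rangle+\beta_e,\qquad\langle f_e,g_e\rangle,\qquad\frac{\|f_e\|^2}{2b}(m_e+1)^{\tau_2-1},$$
respectively. This proves (8).

If $g_e\ne0$ infinitely often, the conditional Borel–Cantelli lemma gives $m_e\to\infty$. Hence $J_s\to0$. Finally, each value of $m_e$ occurs at most once together with $\chi_eg_e\ne0$. By (6),
$$\mathbb E\sum_s\frac{J_s}s=\sum_e\frac1{q_e}\,\mathbb E\sum_s\frac{\chi_e\,\mathbb I(g_e\ne0)}{s\,(m_e+1)^\eta}\le\sum_e\frac1{q_e}\sum_{m\ge0}(m+1)^{-1-\eta}<\infty.\qquad∎$$

Section VI needs two operations on cost tables. Given $c$ and $P$, consider
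$$Q_{i,u}=c_{i,u}+\gamma\sum_jp^u_{i,j}V_j.\tag{9}$$
Solving (9) with $V_j=Q_{j,\pi(j)}$ defines the *advantage* $(A^\pi_Pc)_{i,u}=Q_{i,u}-V_i$, which is linear in $c$. For a set $S$ containing a policy, solving it with $V_j=\min_{v:(j,v)\in S}Q_{j,v}$ defines the *restricted gaps* $\Gamma^S_P(c)_{i,u}=Q_{i,u}-V_i$. If $\pi$ is optimal and $\pi\subseteq S$, then $A^\pi_P\bar\theta=\Gamma^S_P(\bar\theta)=\Delta$.

**Proposition IV.1.**

*(a) $A^\pi_Pc$ vanishes on $\pi$, and $A^\pi_Pc-c$ is a linear function of the entries of $c$ on $\pi$. In particular, $A^\pi_Pc=c$ if $c$ vanishes on $\pi$.*

*(b) $A^{\pi'}_PA^\pi_P=A^{\pi'}_P$ and $\Gamma^S_P(A^\pi_Pc)=\Gamma^S_P(c)$.*

*(c) Let $H=2/(1-\gamma)$. If $\pi\subseteq S$, then $A^\pi_P$ and $\Gamma^S_P$ are $H$-Lipschitz for $\|\cdot\|_S$.*

*(d) Replacing $P$ by $P'$ changes each entry of $A^\pi_Pc$ and $\Gamma^S_P(c)$ by at most $H^2\|P-P'\|\,\|c\|_\infty$.*

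*Proof.* The value $V$ of $\pi$ depends only on the costs on $\pi$, which gives (a). Subtracting $\phi_i-\gamma\sum_jp^u_{i,j}\phi_j$ from each $c_{i,u}$ lowers both $Q_{i,u}$ and $V_i$ by $\phi_i$, in either version of (9). The map $A^\pi_P$ makes such a subtraction, which gives (b).

Both versions of (9) are fixed-point equations of $\gamma$-contractions. When $\pi\subseteq S$, they also restrict to contractions on $S$. A perturbation of size $\varepsilon$ at the fixed point moves $Q-V$ by at most $H\varepsilon$. This gives (c), and also (d) because $\|V\|_\infty\le\|c\|_\infty/(1-\gamma)$. ∎

## V. Convergence of Tally Learning

We bound the iterates, show that the votes minimize the network average in a time-averaged sense, identify the limit, and prove that dissent ends. All statements in this section hold a.s.

### A. Tally Learning: Boundedness

**Lemma V.1.** *The sequences $Q^n(t)$ and $V^n(t)$ are bounded. For each state $i$,*
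$$\sum_{s\ge2}s^{(\tau_2-1)/2}\,\|Q^n_i(s)-Q^n_i(s-1)\|<\infty.\tag{10}$$

*Proof.* Let $F^n$ solve (4) with $\gamma=0$. It converges by Lemma IV.2, so its entries are bounded by a finite random $K$. Each entry of $Q^n-F^n$ is $\gamma$ times a convex combination of zero and earlier entries of $V^n$. Each entry of $V^n$ is zero or an average of earlier entries of $Q^n$. By induction, all entries of $Q^n$ and $V^n$ are bounded by $K'=K/(1-\gamma)$.

Between visits $s-1$ and $s$, one entry of the row $Q^n_i$ changes. The change is at most $\alpha_k(|c_n|+2K')$, where $k\le s$ is the visit count of that entry. Thus (10) is at most a finite sum of series of the form
$$\sum_kk^{(\tau_2-1)/2-\tau_1}(|c_n|+2K'),$$
with $c_n$ the cost at the $k$-th visit to a pair. The exponent is less than $-1$ by (M.4), and these costs have bounded first moments. Hence the series converge. ∎

### B. Tally Learning: Agreement on Average

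**Lemma V.2.** *For each state $i$, as $k\to\infty$,*
$$\frac1k\sum_{s\le k}\sum_n\Big(\bar Q_{i,v^n(s)}(s)-\min_u\bar Q_{i,u}(s)\Big)\to0,\tag{11}$$
$$\frac1k\sum_{s\le k}\sum_n\Big(Q^n_{i,v^n(s)}(s)-\bar Q_{i,v^n(s)}(s)\Big)\to0.\tag{12}$$

*Proof.* Let $f(s)$ be the flow with divergence $(Q^n_i(s)-\bar Q_i(s))_n$. By Lemma V.1 it is bounded, and
$$\xi_s=s^{(\tau_2-1)/2}\|f(s)-f(s-1)\|$$
is summable. The vote $v^n$ minimizes $\bar Q_i+(\operatorname{div}(y+f))^n$. Compare it with a minimizer of $\bar Q_i$, sum over $n$, and use (7) to obtain
$$D_s:=-\sum_e\langle y_e(s)+f_e(s),g_e(s)\rangle\ge\sum_n\Big(\bar Q_{i,v^n(s)}(s)-\min_u\bar Q_{i,u}(s)\Big)\ge0.\tag{13}$$

For $s\ge2$, put $X_s=W_s(f(s-1))/(s-1)$. By (6), $W_s(f)$ is a weighted squared Euclidean norm of $y+f$, with weights at most $Cs^{\tau_2}$. The triangle inequality gives
$$\sqrt{W_s(f(s))/s}\le\sqrt{X_s}+C\xi_s.\tag{14}$$
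Square this, use $2\sqrt{X_s}\le1+X_s$, and apply (8):
$$\mathbb E[X_{s+1}\mid\mathcal H_s]\le(1+C\xi_s)X_s+C(\xi_s+\xi_s^2)+C(1+\|f(s)\|^2)\frac{J_s}s-\frac{D_s}s .$$
By Lemmas IV.1 and IV.3, $X_s$ is bounded and $\sum_sD_s/s<\infty$. Kronecker's lemma and (13) give (11).

From (14), $W_s(f(s))=O(s)$ pathwise. Hence
$$\|z_e(s)\|\le\sqrt{\frac{2W_s(f(s))}{\beta_e(s)}}+\frac{\|f_e(s)\|}{\beta_e(s)}=O\big(s^{(1+\tau_2)/2}\big).\tag{15}$$
By (7), the $s$-th term of (12) is $\sum_e\langle f_e(s),g_e(s)\rangle$. The variables $(1-\chi_e/q_e)\langle f_e,g_e\rangle$ are martingale differences with pathwise bounded conditional variances, so their averages vanish. It remains to bound
$$\sum_{s\le k}\chi_e(s)\langle f_e(s),g_e(s)\rangle=\langle f_e(k),z_e(k+1)\rangle-\sum_{s=2}^k\langle f_e(s)-f_e(s-1),z_e(s)\rangle .$$
By (15), the first term on the right is $o(k)$ and the $s$-th summand is $O(s\xi_s)$. Kronecker's lemma gives $\sum_{s\le k}s\xi_s=o(k)$, which proves (12). ∎

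### C. Tally Learning: Averaged Dynamics

**Lemma V.3.** *We have $\bar Q(t)\to Q^*$. At each state, the fraction of each agent's votes that go to suboptimal actions tends to zero.*

*Proof.* Let $R=\limsup_t\|\bar Q(t)-Q^*\|_\infty$, which is finite by Lemma V.1. By (5), (11) and (12), the value of $\bar V_i$ after $k$ visits to $i$ is
$$\frac1k\sum_{s\le k}\min_u\bar Q_{i,u}(s)+o(1).$$
Thus $\limsup_t\|\bar V(t)-V^*\|_\infty\le R$.

Average (4) over the agents. Along the visits to $(i,u)$, the error $\bar Q_{i,u}-Q^*_{i,u}$ satisfies the recursion of Lemma IV.2 with $h=\gamma\sum_jp^u_{i,j}(\bar V_j-V^*_j)$. Its noise has bounded conditional variances by (M.1) and Lemma V.1. Therefore $R\le\gamma R$, so $R=0$. Now (11) gives $k^{-1}\sum_{s\le k}\sum_n\Delta_{i,v^n(s)}\to0$, which is the second claim. ∎

### D. Tally Learning: Termination

**Lemma V.4.** *If the problem is not tied, only finitely many votes differ from $\pi^*$.*

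*Proof.* Let $\widetilde Q^n$ solve (9) for the cost $\theta^n$ and the policy $\pi^*$. These tables average to $Q^*$. By Lemmas V.1 and V.3, $V^n_j$ differs by $o(1)$ from the running mean of $Q^n_{j,\pi^*(j)}$ over the visits to $j$. The contraction argument of Lemma V.3, applied to agent $n$ alone, gives $Q^n(t)\to\widetilde Q^n$.

Fix $i$, and let $f$ be the deterministic flow with divergence $(\widetilde Q^n_i-Q^*_i)_n$. Let $\kappa_s$ be the number of agents that do not vote for $\pi^*(i)$ at visit $s$, and put $\varepsilon_s=\max_n\|Q^n_i(s)-\widetilde Q^n_i\|_\infty$. By (2) and (7),
$$0\ge\sum_n\big\langle Q^n_i+(\operatorname{div}y)^n,\mathbf 1_{v^n}-\mathbf 1_{\pi^*(i)}\big\rangle\ge(\Delta_{\min}-2\varepsilon_s)\kappa_s+\sum_e\langle y_e+f_e,g_e\rangle .$$
Also $J_s\le J_s\kappa_s$, because $J_s=0$ when $\kappa_s=0$. Put $\varepsilon'_s=2\varepsilon_s+C(1+\|f\|^2)J_s$, which tends to zero by Lemma IV.3. Then (8) yields
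$$\mathbb E[W_{s+1}(f)\mid\mathcal H_s]\le W_s(f)-\tfrac12\Delta_{\min}\kappa_s+N\max\big(\varepsilon'_s-\tfrac12\Delta_{\min},0\big).$$
The last term is eventually zero. Lemma IV.1 gives $\sum_s\kappa_s<\infty$. ∎

**Proof of Theorem III.1.** Lemma V.3 gives the convergence of $\bar Q$ and shows that each agent's most frequent vote is eventually optimal. Without ties, Lemma V.4 gives a last dissenting vote. After it, each link carries at most one further exchange per state. ∎

**Remark V.1.** Since $t_s\ge s-1$, the proof is unchanged if the condition on $E_t$ in (M.2) holds only from a deterministic time $t_0$ on. The theorem therefore also holds when links are initially withheld from the scheme in an adapted way, on the event that all are eventually released. Indeed, on the event that all are released by time $t_0$, the run coincides with one in which release is forced at $t_0$. Take the union over $t_0$.

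## VI. Lifetime Communication

### A. The Converse

The idea is that a finite transcript confines each agent's private advantages to intervals whose lengths are proportional to the gaps. At a tie, one of these intervals is empty.

Let $\varpi$ be the first policy, in a fixed order, that agent 1 holds infinitely often. Consistency makes $\varpi$ optimal a.s. Write $A^\pi=A^\pi_P$.

**Lemma VI.1.** *In the setting of Theorem III.2, the following holds for almost every $\omega$. For each finite transcript $T$ and policy $\pi$, there are numbers $\lambda^n_{i,u}$, not depending on $\theta$, such that, conditionally on $\omega$ and a.s. on $\{\mathbf T=T,\varpi=\pi\}$,*
$$0<(A^\pi\theta^n)_{i,u}-\lambda^n_{i,u}\le N\Delta_{i,u}\qquad\text{for all }n\text{ and all }(i,u)\notin\pi.\tag{16}$$

*Proof.* By Fubini's theorem, almost every $\omega$ satisfies $\mathbb P(\varpi\text{ is optimal}\mid\omega,\theta)=1$ for almost every $\theta$, both under Lebesgue measure on $\Theta^N$ and under the law in the theorem. Fix such an $\omega$, and fix $T$ and $\pi$.

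Let $\mathcal R_n$ be the set of $(\theta^n,\zeta^n)$ for which agent $n$, when fed the messages addressed to it in $T$, sends over all time exactly the messages attributed to it in $T$. For $n=1$, require also that the resulting $\varpi$ equal $\pi$. Induction on the rounds gives
$$\{\mathbf T=T,\varpi=\pi\}=\bigcap_n\{(\theta^n,\zeta^n)\in\mathcal R_n\}.\tag{17}$$
Let $\Theta_n$ be the set of $c\in\Theta$ with $\mathbb P((c,\zeta^n)\in\mathcal R_n)>0$. By independence, the event (17) has positive probability given $\theta$ exactly when $\theta\in\prod_n\Theta_n$. In particular, $\theta^n\in\Theta_n$ a.s. on that event.

Since $N\ge2$, each $\theta^n$ has a density under the law in the theorem. If some $\Theta_n$ is Lebesgue null, the event (17) is therefore null and there is nothing to prove. Otherwise set
$$\lambda^n_{i,u}=\operatorname*{ess\,inf}_{c\in\Theta_n}\,(A^\pi c)_{i,u}.$$
By the choice of $\omega$, the policy $\pi$ is optimal at Lebesgue-almost every point $(c^1,\dots,c^N)$ of $\prod_n\Theta_n$. At these points $\sum_n(A^\pi c^n)_{i,u}\ge0$. Because the set is a product, it follows that $\sum_n\lambda^n_{i,u}\ge0$.

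For $(i,u)\notin\pi$, the functional $c\mapsto(A^\pi c)_{i,u}$ is nonzero by Proposition IV.1(a), so its level sets are null. Hence $\{c\in\Theta_n:(A^\pi c)_{i,u}\le\lambda^n_{i,u}\}$ is null, and $\theta^n$ avoids it a.s. This is the strict inequality in (16).

Finally, $\pi$ is optimal a.s. on (17). The $N$ positive differences in (16) then add up to at most $N(A^\pi\bar\theta)_{i,u}=N\Delta_{i,u}$. ∎

**Proof of Theorem III.2.** If the problem is tied, every policy omits some pair with zero gap, and (16) is impossible. Each of the countably many events (17) is then null. This proves (i).

For (ii), we have $\varpi=\pi^*$ a.s. The vectors $(\theta^2_{i,u},\dots,\theta^N_{i,u})$ are independent across pairs. Each is uniform on a set that contains the cube of side $1/N$ centered at $(\bar\theta_{i,u},\dots,\bar\theta_{i,u})$, so its density is at most $N^{N-1}$.

Condition on $\omega$ and on all agents' mean costs on $\pi^*$. By (16) and Proposition IV.1(a), the event $\mathbf T=T$ confines the vector of each pair $(i,u)\notin\pi^*$ to a fixed cube of side $N\Delta_{i,u}$. Therefore, for every finite $T$,
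$$\mathbb P(\mathbf T=T\mid\omega)\le\prod_{(i,u)\notin\pi^*}\min\big(1,N^2\Delta_{i,u}\big)^{N-1}\le N^{2Nd}\,2^{-B}.$$
There are fewer than $2^{x+1}$ binary strings of length at most $x$. A union bound proves (ii). ∎

### B. A Matching Protocol

The protocol refines advantages only as far as their gaps require. A local test runs forever in the background, and its failure hands control to tally learning. Constants in this subsection depend only on $N$, $d$ and $\gamma$.

**Estimates and alarm.** Put
$$\epsilon_r=2^{-r^2},\qquad k_r=\big\lceil d(N+M^3)\,2^r/(\delta\epsilon_r^2)\big\rceil .$$
For $r\ge1$, let $\hat P_r$ and $\hat\theta^n_r$ be the empirical kernel and mean costs from the first $k_r$ visits to each pair, with the means clipped to $[-1,1]$. All agents compute the same $\hat P_r$. Agent $n$ raises an alarm if it ever finds $1\le r<r'$ with
$$\max\big(\|\hat\theta^n_{r'}-\hat\theta^n_r\|_\infty,\ \|\hat P_{r'}-\hat P_r\|\big)>2\epsilon_r.\tag{18}$$

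The alarm is a reserved message that is flooded over $G$. Every agent runs tally learning from time zero with its links withheld, and a link is released once the alarm has crossed it. An alarmed agent abandons the stages below and adopts its tally policy.

**Stages.** Root the spanning tree at agent 1, and let $S_1=\mathcal X\times\mathcal U$. At stage $r$, let $\pi_r$ be the first policy contained in $S_r$, and put $A_r=A^{\pi_r}_{\hat P_r}$. Each agent $n\ne1$ shares a table $\psi^n_r$ with its parent, starting from $\psi^n_0=0$. Working up from the leaves, each agent forms
$$w^n_r=\hat\theta^n_r+\sum_{l\text{ child of }n}\psi^l_r .$$

For $n\ne1$, let $\mu^n_r$ equal $A_r(w^n_r-\psi^n_{r-1})$ rounded to the nearest multiple of $\epsilon_r$ on $S_r\setminus\pi_r$, and let it be zero elsewhere. The agent sends the $|S_r|-M$ corresponding integers to its parent, and both set $\psi^n_r=\psi^n_{r-1}+\mu^n_r$. Each integer occupies $2r+C_0$ bits, with $C_0$ fixed below. An overflow raises the alarm.

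The root then computes
$$S_{r+1}=\Big\{(i,u)\in S_r:\ \Gamma^{S_r}_{\hat P_r}(w^1_r/N)_{i,u}\le4H^2\epsilon_r\Big\}\tag{19}$$
and sends it down the tree, using $d$ bits per link. This set always contains a policy, and the stages end when it is a single policy. Each agent holds the first policy in the latest set it knows. Every message is sent as soon as its contents are available and its link is active.

Let $\mathcal E$ be the event that (18) never occurs for any agent.

**Lemma VI.2.** *We have $\mathbb P(\mathcal E)\ge1-\delta$. For a suitable $C_0$, the following hold a.s. on $\mathcal E$: there is no overflow, each $S_{r+1}$ contains all pairs with zero gap, and every pair in $S_{r+1}$ has gap at most $8H^2\epsilon_r$.*

*Proof.* Apply Chebyshev's inequality to the $Nd$ means at accuracy $\epsilon_r$ and to the $dM$ transition probabilities at accuracy $\epsilon_r/M$. All $r$-th estimates are then within $\epsilon_r$ of the truth, in the norms of (18), except with probability $\delta2^{-r}$. Hence $\mathbb P(\mathcal E)\ge1-\delta$. Conversely, letting $r'\to\infty$ and using the strong law shows that, a.s. on $\mathcal E$, all $r$-th estimates are within $2\epsilon_r$ of the truth.

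For $n\ne1$, put $\rho^n_r=w^n_r-\psi^n_r$, and set $\rho^n_0=\hat\theta^n_0=0$. Proposition IV.1(a) gives $A_r\mu^n_r=\mu^n_r$. Consequently,
$$\|A_r\rho^n_r\|_{S_r}\le\epsilon_r.\tag{20}$$
The definitions also give
$$\rho^n_r+\mu^n_r=w^n_r-\psi^n_{r-1}=\rho^n_{r-1}+(\hat\theta^n_r-\hat\theta^n_{r-1})+\sum_{l\text{ child of }n}\mu^l_r.\tag{21}$$

Let $K_r=1+\max_{n\ne1}\|\rho^n_r\|_\infty$. For $r\ge2$, Proposition IV.1(b) and (d) yield
$$\|A_r\rho^n_{r-1}\|_{S_r}\le\big\|A^{\pi_r}_{\hat P_{r-1}}A_{r-1}\rho^n_{r-1}\big\|_{S_r}+2H^2\epsilon_{r-1}\|\rho^n_{r-1}\|_\infty .$$
The first term on the right is at most $H\epsilon_{r-1}$, by part (c), (20) and $S_r\subseteq S_{r-1}$. Applying $A_r$ to (21) therefore shows, for all $r\ge1$, that
$$\|\mu^n_r\|_\infty\le\sum_{l\text{ child of }n}\|\mu^l_r\|_\infty+CK_{r-1}\epsilon_{r-1}.$$
Induction up the tree gives $\|\mu^n_r\|_\infty\le NCK_{r-1}\epsilon_{r-1}$. Then (21) gives $K_r\le(1+C\epsilon_{r-1})K_{r-1}$, so $K_r\le C$ for all $r$. The transmitted integers thus have absolute value at most $C\epsilon_{r-1}/\epsilon_r=C2^{2r-1}$, and they fit for a suitable $C_0$.

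Summing the definitions over the tree gives
$$\sum_n\hat\theta^n_r-w^1_r=\sum_{n\ne1}\rho^n_r .$$
By (20) and Proposition IV.1(b), (c), replacing $w^1_r/N$ in (19) by $N^{-1}\sum_n\hat\theta^n_r$ changes the restricted gaps on $S_r$ by at most $H\epsilon_r$. Passing to $\bar\theta$ and then to $P$ changes them by at most $2H\epsilon_r+2H^2\epsilon_r$. Since $H\ge2$, the total is at most $4H^2\epsilon_r$.

If $S_r$ contains all pairs with zero gap, then $\Gamma^{S_r}_P(\bar\theta)=\Delta$. Both claims about $S_{r+1}$ now follow by induction. ∎

**Proof of Theorem III.3.** Off $\mathcal E$, an alarm is raised and crosses every link after finitely many messages. Theorem III.1 and Remark V.1 then give consistency, and silence in the untied case.

On $\mathcal E$, every stage takes finite time by (M.2) and (M.3). By Lemma VI.2, all pairs with positive gap are eventually removed, so the protocol is consistent. If the problem is untied, the stages end at $\pi^*$ and nothing more is sent.

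In this last case, $|S_r|-M$ is the number of suboptimal pairs in $S_r$. On each tree link, charge one integer of stage $r$ to each of them. If $(i,u)$ last appears at stage $r^*$, then Lemma VI.2 gives
$$r^*\le1+\sqrt{\log^+(8H^2/\Delta_{i,u})}.\tag{22}$$
Its charge per link is
$$\sum_{r\le r^*}(2r+C_0)=(r^*)^2+(C_0+1)r^*\le\log^+\frac1{\Delta_{i,u}}+C\big(1+\sqrt B\big).$$
Sum over the suboptimal pairs and the $N-1$ tree links. The downward messages add $d(N-1)$ bits in each of at most $C(1+\sqrt B)$ stages. This proves the bound on the total length.

Without an alarm, the times and lengths of the messages are determined by $\omega$ and earlier messages, so their concatenation describes $\mathbf T$. Finally, (22) shows that the last stage uses $k_{r^*}\le C\delta^{-1}2^{2(r^*)^2+r^*}\le\delta^{-1}\Delta_{\min}^{-2-o(1)}$ samples per pair. ∎

## VII. Conclusion

In the model of $\mathcal{QD}$-learning, perpetual communication is needed to learn values and to handle exact ties. A unique optimal policy can be learned with probability one from finitely many votes. Its lifetime communication cost is $(N-1)\sum\log^+(1/\Delta_{i,u})$ bits to leading order.

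Three questions remain. The second-order term lies between a constant and $O(\sqrt B)$, and its order is not determined here. The optimal bit count is attained by a model-based protocol on a tree, whereas for tally learning we have proved finiteness but no quantitative bound. Finally, the converse excludes controllers whose actions depend on the private costs, and it would be interesting to know how such actions trade off against messages.
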